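# Sharp Tail Bounds and Strong Laws for Sparsely Correlated Data

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

A finite mean is all that the strong law of large numbers requires of independent, identically distributed observations, and the same is true of $U$-statistics (Hoeffding, 1961). Both are examples of sparsely correlated data (Lumley & Mayer-Hamblett, 2003), a class that also includes panels, crossed experiments and incomplete $U$-statistics. For this class Lumley (2005) proved a Bernstein inequality, a strong law and an empirical process limit theorem. His strong law needs more moments as the dependence becomes denser, and he suggested that the requirement could be lowered. Here we find exactly how far.

Suppose each index $i\le n$ has a *neighbourhood* $\mathcal S_i\ni i$, such that $(X_i)_{i\in I}$ and $(X_j)_{j\in J}$ are independent whenever no member of either index set lies in the neighbourhood of a member of the other. The *neighbourhood size* $M$ is the largest $|\mathcal S_i|$, and $m$ is the largest number of pairwise disjoint neighbourhoods. Sparse correlation means that $Mm=O(n)$. Neighbourhoods may change with $n$ and need not be symmetric. Our upper bounds do not involve $m$.

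Theorem 2 of Lumley (2005) assumes $M=O(m^d)$, which forces $M=O(n^{d/(d+1)})$, and tails of order $t^{-\alpha}$ with $\alpha>d+1$. We show that $\alpha>1$ suffices for every $d$. When $M\asymp n^\beta$ with $0<\beta<1$, the strong law holds for every sequence with a given common marginal distribution if and only if $E|X|\log^+|X|<\infty$. This is one case of a criterion valid for every nondecreasing $M(n)$, and for uniform convergence over countable classes of functions. It follows from matching upper and lower bounds on the worst possible tail of the largest partial sum.

We then ask whether the extra moment is needed for incomplete $U$-statistics. Consider a nested design in which each of the first $N$ units is used about $D(N)$ times on average, and none more than a constant multiple of this. For kernels of order two we show that a finite mean always suffices. For order $r\ge3$, under regularity conditions on $D$, the exact worst-case condition on the distribution of an integrable kernel $h$ is

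$$E\Big[\,|h|\,\log\min\Big\{D(|h|),\ \frac{|h|^{r-1}}{D(|h|)}\Big\};\ |h|\ge1\Big]<\infty .$$

The logarithm is bounded for designs of bounded degree and for designs that retain a fixed fraction of all terms. At the densities in between, Hoeffding's strong law can fail.

The closest earlier tail bounds are the exponential inequalities of Janson (2004), whose colouring argument we use. Under unrestricted dependence, the case $M=n$, Embrechts & Puccetti (2006) bound the tail of a real sum by an integral of the marginal tail. Puccetti & Rüschendorf (2013) study when this is attained, and Louart & Tan (2026) give related asymptotically sharp bounds. Our inequality covers the whole range from $M=1$ to $M=n$.

For complete $U$-statistics with nonnegative or symmetrised kernels, Zhang (1999) and Latała & Zinn (2000) give necessary and sufficient conditions for strong laws. For the incomplete statistics of Blom (1976), Nasari (2012) obtains strong laws through weighted $U$-statistics, and Dürre & Paindaveine (2022) prove $L_1$ consistency under a first moment when the terms are sampled at random. Logarithmic moments are familiar when several sample sizes tend to infinity separately (Smythe, 1973; Sen, 1977). All limits here are along a single sequence.

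Section 2 contains the tail inequality and section 3 the criterion for the strong law. Section 4 treats incomplete $U$-statistics.

## 2 A TWO-SIDED TAIL INEQUALITY FOR SPARSE CORRELATION

**Lemma 1** *If $X_1,\dots,X_n$ have neighbourhood size at most $M$, they can be divided into at most $2M-1$ classes, each consisting of mutually independent observations.*

Proof: Join distinct $i$ and $j$ if $j\in\mathcal S_i$ or $i\in\mathcal S_j$. Any $q$ vertices span at most $q(M-1)$ edges, so every subgraph has a vertex of degree at most $2M-2$. By induction the graph has a proper colouring with $2M-1$ colours. Each observation is independent of the collection of all others of its colour. ∎

Let $\mathcal F$ be a countable class of measurable functions whose envelope $F=\sup_{f\in\mathcal F}|f|$ is finite. Write $S_kf=\sum_{i\le k}f(X_i)$, and $\|\cdot\|$ for the supremum norm over $\mathcal F$. Real observations correspond to a class with one member. A prime, as in $S_k'$, indicates an independent sample from $P$.

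For integers $1\le M\le n$ define

$$\Pi(t)=\sup\ \Pr\Big(\max_{k\le n}\|S_k\|>t\Big),$$

where the supremum is over all $X_1,\dots,X_n$ with marginal distribution $P$ and neighbourhood size at most $M$. Put

$$A(t)=\Pr\Big(M\max_{k\le n/M}\|S_k'\|>t\Big),\qquad B(t)=\frac nt\,E\big[\min(F,t);\ F>t/M\big],$$

and $\Psi(t)=\min\{1,A(t)+B(t)\}$.

**Theorem 2** *For all $P$, $\mathcal F$, $n$ and $M$ as above and all $t>0$,*

$$\tfrac14\,\Psi(4t)\ \le\ \Pi(t)\ \le\ 10\,\Psi(t/6).\tag{2·1}$$

*The lower bound is achieved by data consisting of independent panels of size at most $M$.*

Proof: Write $\ell=\lfloor n/M\rfloor$, $u=t/M$ and $\rho=A(t)+B(t)$. For the upper bound it is enough to show that $\Pi(6t)\le10\rho$ when $\rho\le1/10$.

The observations with $F>u$ are handled by Markov's inequality:

$$\Pr\Big(\sum_iF(X_i)1\{F(X_i)>u\}>t\Big)\le\Pr\Big(\sum_i\min(F(X_i),t)1\{F(X_i)>u\}\ge t\Big)\le B(t).\tag{2·2}$$

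Let $Z$ be the largest norm of a partial sum of $\ell$ independent terms, after those with $F>u$ have been replaced by zero. Since $\ell P(F>u)\le B(t)$, we have $\Pr(Z>u)\le\rho$.

We now use the stopping argument of Hoffmann-Jørgensen (1974). When the norm of the truncated sum first exceeds $x\ge0$ it is at most $x+u$, and the later increments are independent of the past. Therefore

$$\Pr(Z>x+2u)\le\Pr(Z>x)\Pr(Z>u).$$

It follows that $\Pr(Z>(2j-1)u)\le\rho^j$ for $j\ge1$, and so $E(Z-u)^+\le2u\rho/(1-\rho)$.

Subdivide the classes of Lemma 1 into pieces of size at most $\ell$, using at most $2M-1+n/\ell\le4M$ pieces. Let $Z_c$ be the largest norm of a truncated partial sum within piece $c$, taken in the original order. Each $Z_c$ is stochastically at most $Z$. Every truncated partial sum of the full data has norm at most

$$\sum_cZ_c\le4t+\sum_c(Z_c-u)^+ .$$

The last sum exceeds $t$ with probability at most $8\rho/(1-\rho)$. With (2·2) this gives $\Pi(6t)\le\rho+8\rho/(1-\rho)\le10\rho$.

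The lower bound uses two constructions. In the first, each of $\ell$ independent observations is repeated $M$ times in succession, and any remaining observations are independent. This gives $\Pi(t/4)\ge\Pi(t)\ge A(t)$.

In the second, the number of repetitions depends on the value. Let $2^J\le M<2^{J+1}$ and define

$$E_0=\{F>t/2\},\qquad E_j=\{2^{-j-1}t<F\le2^{-j}t\}\quad(1\le j\le J).$$

Their union $E_*$ contains $\{F>t/M\}$, and $\min(F,t)\le2^{-j}t$ on $E_j$. Hence

$$b:=\sum_{j=0}^J2^{J-j}P(E_j)\ge2^JB(t)/n .$$

We may assume $b>0$. Put $\theta=\min(1,1/b)$.

A panel of $2^J$ consecutive positions contains $2^{J-j}$ dyadic intervals of length $2^j$. Select at most one interval, choosing each interval of length $2^j$ with probability $\theta P(E_j)$. These probabilities sum to $\min(1,b)$. If the selected interval has length $2^j$, fill it with copies of one draw from $P(\cdot\mid E_j)$. Fill all unselected positions with independent draws from the measure $P-\theta P(\cdot\cap E_*)$, normalised to have mass one. Each position lies in exactly one dyadic interval of each length, so its distribution is $P$.

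The sum over a selected interval has norm greater than $t/2$, so the partial sum at one of its ends has norm greater than $t/4$. Take $\lfloor n/2^J\rfloor\ge n/2^{J+1}$ independent panels, and let any remaining observations be independent. Some interval is selected with probability one if $b\ge1$, and with probability at least $1-e^{-B(t)/2}$ otherwise. Thus $\Pi(t/4)\ge\frac13\min\{1,B(t)\}$. The better of the two constructions gives $\Pi(t/4)\ge\Psi(t)/4$. ∎

The panels can be merged, keeping their sizes at most $M$, until at most one has $M/2$ or fewer members. Then $m\asymp n/M$. The examples are therefore sparsely correlated, and have $M\asymp m^d$ when $M\asymp n^{d/(d+1)}$.

Repeating every observation $M$ times is not always the worst case. For the standard Cauchy distribution it gives a tail of order $\min(1,n/t)$, as does independence, whereas (2·1) gives $\Pi(t)\asymp\min\{1,n\log(2M)/t\}$.

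## 3 THE EXACT CONDITION FOR THE STRONG LAW

Let $M(n)$ be a nondecreasing sequence of integers with $1\le M(n)\le n$. Call $X_1,X_2,\dots$ *admissible* if every $X_i$ has distribution $P$ and, for each $n$, the first $n$ observations have neighbourhood size at most $M(n)$. Write $\mu_k=2^k/M(2^k)$ and $G(x)=P(F>x)$.

**Theorem 3** *Every admissible sequence satisfies $\|S_n\|/n\to0$ almost surely if and only if*

$$\sum_k\Pr\Big(\max_{i\le\mu_k}\|S_i'\|>\epsilon\mu_k\Big)<\infty\quad\text{for all }\epsilon>0\tag{3·1}$$

*and*

$$\sum_k\int_{\mu_k}^{2^k}G(x)\,dx<\infty .\tag{3·2}$$

*If either condition fails, some admissible sequence of independent panels has $\limsup\|S_n\|/n>0$ almost surely.*

Proof: Let $A_k$, $B_k$ and $\Psi_k$ be the functions of section 2 for $n=2^k$ and $M=M(2^k)$. We first show that the strong law is equivalent to

$$\sum_k\Psi_k(\epsilon2^k)<\infty\quad\text{for all }0<\epsilon\le1.\tag{3·3}$$

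If (3·3) holds, Theorem 2 and the Borel–Cantelli lemma show that almost surely $\max_{n\le2^k}\|S_n\|\le6\epsilon2^k$ for all large $k$. This gives the strong law.

Suppose the series diverges for some $\epsilon$. Fill the blocks $(2^k,2^{k+1}]$ independently, using for block $k$ the better of the two constructions above with $t=\epsilon2^k$. The sequence is admissible because $M(n)$ is nondecreasing. By the second Borel–Cantelli lemma, almost surely infinitely many blocks contain an $n$ with $\|S_n-S_{2^k}\|>\epsilon2^k/4$. Hence $\limsup\|S_n\|/n\ge\epsilon/12$.

Condition (3·3) says that both $A_k(\epsilon2^k)$ and $B_k(\epsilon2^k)$ are summable. The first requirement is (3·1), which we now assume. An observation with $F>\epsilon\mu_k$ forces a partial sum to exceed $\epsilon\mu_k/2$ in norm. Among $\lfloor\mu_k\rfloor$ independent observations there is one of this kind with probability at least $1-\exp\{-\mu_kG(\epsilon\mu_k)/2\}$. So (3·1) implies $\sum_k\mu_kG(\epsilon\mu_k)<\infty$. Finally,

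$$B_k(\epsilon2^k)=\mu_kG(\epsilon\mu_k)+\int_{\mu_k}^{2^k}G(\epsilon x)\,dx$$

and

$$\int_{\mu_k}^{2^k}G(x)\,dx\le\int_{\mu_k}^{2^k}G(\epsilon x)\,dx\le\frac1\epsilon\Big\{\mu_kG(\epsilon\mu_k)+\int_{\mu_k}^{2^k}G(x)\,dx\Big\}.$$

The second requirement is therefore equivalent to (3·2). ∎

As usual, a class of mean zero functions is *Glivenko–Cantelli* if $\|S_n'\|/n\to0$ almost surely. A single mean zero function always has this property.

**Corollary 4** *Suppose $Pf=0$ for all $f\in\mathcal F$, and let $p>0$ and $0<\beta<1$. In each case below, the stated condition is necessary and sufficient for every admissible sequence to satisfy $\|S_n\|/n\to0$ almost surely.*

1. *For $M(n)\asymp(\log n)^p$: $\mathcal F$ is Glivenko–Cantelli and $E[F\log\log(e+F)]<\infty$.*
2. *For $M(n)\asymp n^\beta$: $\mathcal F$ is Glivenko–Cantelli and $E[F\log^+F]<\infty$.*
3. *For $M(n)\asymp n/(\log n)^p$ and $\mathcal F=\{f\}$: $E|f|^{1+1/p}<\infty$.*

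Proof: The sum in (3·2) is the integral of $G(x)\,\#\{k:\mu_k\le x<2^k\}$. For large $x$ this count has order $\log\log x$, $\log x$ and $x^{1/p}$ in the three cases. So (3·2) is the stated moment condition. The Glivenko–Cantelli property is necessary because independent data are admissible. It remains to derive (3·1) from the stated conditions.

In the first two cases $\sum_{l\le k}\mu_l=O(\mu_k)$. Cut an independent sequence into consecutive blocks of lengths $\lfloor\mu_k\rfloor$. By the Glivenko–Cantelli property, the largest partial sum within block $k$ has norm $o(\mu_k)$ almost surely. The blocks are independent, so the second Borel–Cantelli lemma gives (3·1).

In the third case we use the Baum–Katz theorem (Baum & Katz, 1965; Gut, 2005, section 6.12). If $Pf=0$ and $E|f|^q<\infty$ with $q>1$, it states that

$$\sum_nn^{q-2}\Pr\Big(\max_{i\le n}|S_i'f|>\epsilon n\Big)<\infty\quad\text{for all }\epsilon>0 .$$

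Taking $q=1+1/p$ shows that $\sum_j2^{j/p}\Pr(\max_{i\le2^j}|S_i'f|>\epsilon2^j)<\infty$ for all $\epsilon>0$. Since $\mu_k\asymp k^p$, only $O(2^{j/p})$ of the $\mu_k$ lie in $(2^{j-1},2^j]$, and (3·1) follows. ∎

No bracketing assumption is involved. For real observations, sufficiency in the second case also holds without identical distributions, which is the setting of Lumley's theorem.

**Theorem 5** *Let $X_i$ be real with mean zero and $M(n)=O(n^\beta)$ for some $\beta<1$. Suppose $\Pr(|X_i|>t)\le H(t)$ for all $i$ and $t$, where $H\le1$ is nonincreasing and $\int_1^\infty H(t)\log t\,dt<\infty$. Then $n^{-1}\sum_{i\le n}X_i\to0$ almost surely.*

Proof: Put $\eta=(1-\beta)/4$ and $u=n^\eta$. Split each $X_i$ into its parts on $\{|X_i|\le u\}$ and $\{|X_i|>u\}$, and centre both. Apply Doob's $L_2$ inequality to the first parts within each class of Lemma 1, and sum over classes using the Cauchy–Schwarz inequality. For the second parts use $E[|X_i|;|X_i|>u]\le2\int_{u/2}^\infty H$. This gives

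$$\frac1nE\max_{l\le n}\Big|\sum_{i\le l}X_i\Big|\le2u\sqrt{\frac{2M(n)}n}+4\int_{u/2}^\infty H(t)\,dt .$$

The first term is $O(n^{-\eta})$. Both terms are summable along $n=2^k$, which proves the result. ∎

For example, when $M(n)\asymp n^\beta$ with $0<\beta<1$, tails of order $t^{-1}(\log t)^{-p}$ guarantee the strong law if $p>2$. If $1<p\le2$ the mean exists but the strong law can fail.

## 4 INCOMPLETE U-STATISTICS

Let $\xi_1,\xi_2,\dots$ be independent and identically distributed. A *design* of order $r$ is a nonempty collection $\mathcal D$ of $r$-element sets of positive integers. Let $\mathcal D_N$ consist of the members contained in $\{1,\dots,N\}$, and let $n_N=|\mathcal D_N|$. For a symmetric kernel $h$, and $N$ large enough that $n_N>0$, put

$$U_N(h)=\frac1{n_N}\sum_{e\in\mathcal D_N}h(\xi_e).$$

Call the design *balanced* if there is a constant $C$ such that, for all $N$, every index belongs to at most $Cn_N/N$ members of $\mathcal D_N$. The summands are then sparsely correlated, with $M\le rCn_N/N$ and $m\le N$. Constants implied by $\lesssim$ and $\asymp$ may depend on $r$, on the design and on the functions $D$ and $\Lambda$ below.

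A balanced design satisfies

$$n_N/N\lesssim n_{N'}/N'\quad(N\le N'),\qquad n_{2N}\lesssim n_N\quad(N\text{ large}).\tag{4·1}$$

The first bound comes from counting the members of $\mathcal D_{N'}$ that meet $\{1,\dots,N\}$. The second comes from iterating $n_N-n_{N-1}\le Cn_N/N$.

For a nonempty set $I$, let $w_k(I)$ be the fraction of members of $\mathcal D_{2^k}$ that contain $I$, taken to be zero if $\mathcal D_{2^k}$ is empty. Define

$$\mathcal N(x)=\#\{(k,I):w_k(I)\ge1/x\}.$$

This is modelled on the counting function of Jamison, Orey & Pruitt (1965) for weighted averages. The next proof truncates a kernel through its conditional expectations, a device familiar from complete $U$-statistics (eg Latała & Zinn, 2000).

**Lemma 6** *Let $\Lambda\ge1$ be nondecreasing on $[0,\infty)$, with $\Lambda(zx)-\Lambda(x)\lesssim\log z$ for $z\ge1$. If a balanced design has $\mathcal N(x)\lesssim x\Lambda(x)$, then $U_N(h)\to Eh$ almost surely whenever $E|h|\Lambda(|h|)<\infty$.*

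Proof: First let $h\ge0$ and $Eh\le1$. For $I\subset e$ write $h_I=E[h(\xi_e)\mid\xi_I]$. This does not depend on $e$, and its distribution depends only on $|I|$.

Fix $k$. Replace $h(\xi_e)$ by zero unless $w_k(I)h_I\le1$ for every nonempty $I\subset e$. Call the resulting term $\tilde h_e$, and the average over $\mathcal D_{2^k}$ of these terms $\tilde U$. Terms with disjoint index sets are independent. If $e\cap e'=I\ne\emptyset$, conditioning on $\xi_I$ gives

$$E\tilde h_e\tilde h_{e'}\le E[h_I^2;\ w_k(I)h_I\le1],$$

and at most a fraction $w_k(I)^2$ of the pairs $(e,e')$ have this intersection. Since $E\tilde U\le1$, Chebyshev's inequality gives

$$\Pr(U_{2^k}(h)>2)\le\Pr(U_{2^k}(h)\ne\tilde U)+\operatorname{var}\tilde U\le\sum_IE\min\{1,w_k(I)^2h_I^2\}.$$

For $y>0$,

$$\sum_{k,I}\min\{1,w_k(I)^2y^2\}\le\int_0^1\mathcal N(y/\sqrt v)\,dv\lesssim y\Lambda(y).$$

The function $y\Lambda(y)$ is comparable to the convex function $\int_0^y\Lambda$, so Jensen's inequality gives $Eh_I\Lambda(h_I)\lesssim Eh\Lambda(h)$. Summing separately over each size of $I$ yields

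$$\Pr\Big(\sup_kU_{2^k}(h)>2\Big)\lesssim Eh\Lambda(h).\tag{4·2}$$

Now take a general $h$. Changing one $\xi_i$ alters $U_N(h1\{|h|\le K\})$ by $O(K/N)$. The bounded differences inequality (McDiarmid, 1989) therefore makes the probability of any fixed deviation from its mean exponentially small in $N$, so it converges to its mean almost surely.

For fixed $\epsilon>0$ and large $K$, apply (4·2) to $|h|1\{|h|>K\}/\epsilon$, and use (4·1) to pass from powers of two to all large $N$. We obtain $\limsup|U_N(h)-Eh|\lesssim\epsilon$ outside an event whose probability tends to zero as $K\to\infty$. As $\epsilon$ is arbitrary, the lemma follows. ∎

Let $D$ be a function on $[1,\infty)$ such that

$$D(1)=1,\qquad D(x)\ \text{ and }\ x^{r-1}/D(x)\ \text{ are nondecreasing}.\tag{4·3}$$

A design has *degree* $D$ if $n_N\asymp ND(N)$ for large $N$. From now on

$$\Lambda(x)=1+\log_2\min\{D(x),\,x^{r-1}/D(x)\}\quad(x\ge1),$$

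with $\Lambda=1$ on $[0,1]$. By (4·3), $\Lambda$ is nondecreasing and $\Lambda(zx)\le\Lambda(x)+(r-1)\log_2z$ for $z\ge1$.

**Theorem 7** *Let the design be balanced. Then $U_N(h)\to Eh$ almost surely in each of the following cases.*

1. *$r=2$ and $E|h|<\infty$.*
2. *$r\ge3$, the design has a degree $D$ satisfying (4·3), and $E|h|\Lambda(|h|)<\infty$.*

Proof: We bound $\mathcal N(x)$, which vanishes for $x<1$. Balance gives $w_k(I)\le C2^{-k}$, so only $k$ with $2^k\le Cx$ contribute. Sets of size one therefore contribute $O(x)$. Sets of size $r$ contribute the sum of those $n_{2^k}$ that are at most $x$, which is $O(x)$ by (4·1). When $r=2$ there are no other sets, and Lemma 6 applies with the constant function 1 in place of $\Lambda$.

In the second case fix a size $1<s<r$ and write $N=2^k$. The number of $s$-element sets with positive weight is $O(q_k)$, where $q_k=\min\{N^s,ND(N)\}$. The sequence $q_k$ at least doubles at each step, so the values of $k$ with $q_k\le x$ contribute $O(x)$ in total.

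An $s$-element set lies in at most $N^{r-s}$ members of $\mathcal D_N$. Together with balance this gives

$$q_kw_k(I)\lesssim\min\Big\{\frac{ND(N)}N,\ \frac{N^sN^{r-s}}{ND(N)}\Big\}\le2^{\Lambda(N)}.$$

Any other contributing $k$ thus has $x<q_k\lesssim x2^{\Lambda(Cx)}$, and there are $O(\Lambda(x))$ such values. Each contributes at most $\binom rsx$ sets, because $\sum_{|I|=s}w_k(I)=\binom rs$. Hence $\mathcal N(x)\lesssim x\Lambda(x)$, and Lemma 6 applies. ∎

The extra factor comes only from sets of intermediate size. To show that it is needed, we build a balanced design in which the number of heavily used pairs stays fixed while the sample size doubles many times.

**Theorem 8** *Let $r\ge3$, let $D$ satisfy (4·3), and suppose that $\Lambda$ is unbounded and $\Lambda(x^2)\lesssim\Lambda(x)$. There is a single balanced design of order $r$ and degree $D$ with the following property. For every real random variable $X$ with $E|X|<\infty$ and $E|X|\Lambda(|X|)=\infty$, there is a symmetric kernel $h$, of independent arguments uniform on $[0,1)^3$, that has the same distribution as $X$ and satisfies*

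$$\limsup_N|U_N(h)|=\infty\quad\text{almost surely}.$$

Proof: We construct the design, then the kernel, and then show divergence.

*The design.* Put $y_k=\log_2D(2^k)$ and $\lambda_k=\min\{y_k,(r-1)k-y_k\}$. Both sequences have increments in $[0,r-1]$, and $\lambda_k\to\infty$. Starting from a $k_1$ with $\lambda_{k_1}\ge8r^2$, define

$$t_j=\Big\lfloor\frac{\lambda_{k_j}}{8r}\Big\rfloor,\qquad k_{j+1}=k_j+t_j,\qquad z_j=\Big\lfloor\frac{y_{k_j}}{r-1}\Big\rfloor,\qquad L_j=2^{k_j+z_j}.$$

Then $t_j\to\infty$. The definitions and the bounds on the increments give

$$r\le t_j\le t_{j+1}\le2t_j,\qquad8t_j\le z_j\le k_j,\qquad2^{t_j}\le L_{j+1}/L_j\le2^{2t_j}.\tag{4·4}$$

In particular $L_{j+2}\le2^{6t_j}L_j$.

For $k=k_j+i$ with $0\le i<t_j$, set

$$c=2^{z_j-i},\qquad a=2^{\lfloor(y_k-z_j+i)/(r-2)\rfloor}.$$

Then $2^kc=L_j$ and $ca^{r-2}\asymp D(2^k)$. Since $y_k\ge(r-1)z_j$, we have $2^{7t_j}\le c\le2^{z_j}\le a$. Also $a\le2^k$, because

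$$y_k-z_j+i\le\frac{r-2}{r-1}\,y_{k_j}+1+ri\le(r-2)k_j-\frac{\lambda_{k_j}}2+rt_j\le(r-2)k_j .$$

Divide the block $V_k=(2^k,2^{k+1}]$ into *groups* of size $a$, and each group into *cells* of size $c$. The design consists of all $r$-element sets that lie within one group and contain two indices from a common cell.

There are $2^k(c-1)/2\ge L_j/4$ pairs within the cells of $V_k$. Each lies in $\binom{a-2}{r-2}$ members, and each member contains between 1 and $\binom r2$ such pairs. The number of members in $V_k$ is therefore of order $L_ja^{r-2}\asymp2^kD(2^k)$. By symmetry all indices of $V_k$ are used equally often. The design is thus balanced and has degree $D$.

*The kernel.* Replacing $X$ by $-X$ if necessary, assume $EX^+\Lambda(X^+)=\infty$. Let

$$p_j=\Pr(L_{j+1}\le X<L_{j+2}),\qquad b_j=E[X;\ L_{j+1}\le X<L_{j+2}].$$

By (4·4) and the hypothesis on $\Lambda$ we have $\Lambda(L_{j+2})\le\Lambda(2^{2k_j})+6rt_j\lesssim t_j$. Consequently

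$$\sum_jb_j<\infty,\qquad\sum_jt_jb_j=\infty .\tag{4·5}$$

Put $\gamma_j=\min\{t_j,\,1+\sum_{l\le j}t_lb_l\}$. Then $\gamma_j\to\infty$. A divergent series of nonnegative terms still diverges when its terms are divided by one plus its partial sums, so $\sum_jt_jb_j/\gamma_j=\infty$.

From here on we consider only sufficiently large $j$ with $b_j>0$. Let $u=\Pr(X<0)<1$. Choose disjoint intervals $H_j\subset[0,1)$, and intervals $J_j\subset[u,1)$ which may overlap, with lengths

$$|H_j|=\frac{b_j}{\gamma_jL_j},\qquad|J_j|=\frac{p_j}{|H_j|}\le\frac{\gamma_jL_j}{L_{j+1}}\le t_j2^{-t_j}.$$

This is possible because the first lengths are summable and the second tend to zero. Let $g_j$ vanish outside $J_j$ and, at a uniform point of $J_j$, have the conditional distribution of $X$ given $L_{j+1}\le X<L_{j+2}$. Then

$$0\le g_j\le L_{j+2},\qquad\int_0^1g_j=\gamma_jL_j .\tag{4·6}$$

Define $\phi(w,z)$ on $[0,1)^2$ as follows. For $0<z<u$ it is the $z$-quantile of $X$. On $H_j\times J_j$, which has area $p_j$, it is $g_j(z)$. The area of the rest of the square equals the mass of the distribution of $X$ not yet used, all of which lies on $[0,\infty)$. Lebesgue measure has no atoms, so $\phi$ can be defined there to carry exactly this remaining part. Thus $\phi$ is distributed as $X$, and its negative part is an integrable function $\psi(z)$ of $z$ alone.

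Write $\xi_i=(T_i,W_i,Z_i)$. Label the $r$ arguments of the kernel $(1),\dots,(r)$ in increasing order of $T$, and set

$$h=\phi\big(W_{(1)}+W_{(2)}\bmod1,\ Z_{(r)}\big),$$

with $h=0$ in the case of ties. This kernel is symmetric and is distributed as $X$. By balance $U_N(h^-)\lesssim N^{-1}\sum_{i\le N}\psi(Z_i)$, which is almost surely bounded. It remains to show that $U_N(h^+)$ is almost surely unbounded.

*Divergence.* Fix $k_j\le k<k_{j+1}$. We reveal the variables $T$, $W$ and $Z$ in $V_k$ in turn.

Call an index *early*, *middle* or *late* according to the third of $[0,1)$ containing its $T$. A group is *good* if it has at least $a/4$ indices of each kind, an event whose probability tends to one with $j$. A *candidate* is a pair of early indices in the same cell of a good group. Each pair within a cell is a candidate with probability at least $1/10$. With probability at least $1/20$, therefore, at least a fraction $1/20$ of these pairs are candidates, which makes at least $L_j/80$ candidates.

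Condition on such values of $T$. The sums $W_i+W_{i'}\bmod1$ for distinct pairs are uniform and pairwise independent. The number of candidates whose sum falls in $H_j$ has mean $\nu\ge b_j/(80\gamma_j)$ and variance at most $\nu$. By the Cauchy–Schwarz inequality it is positive with probability at least $\nu/(1+\nu)\ge b_j/(160\gamma_j)$.

Condition also on $W$, and fix one such candidate if it exists. Its group has at least $a/4$ late indices, and $a\ge2^{8t_j}$. By (4·6) and Chebyshev's inequality, the sum over these indices satisfies

$$\sum_{l\text{ late}}g_j(Z_l)\ge a\gamma_jL_j/8$$

except with probability at most $16L_{j+2}/(aL_j)\le16\cdot2^{-2t_j}\le1/2$.

The candidate, any $r-3$ middle indices of its group and a late index $l$ of its group form a member of the design on which $h^+\ge g_j(Z_l)$. These members are distinct, and the number of choices of middle indices has order $a^{r-3}$. So there is a constant $\kappa>0$ for which the event

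$$\Omega_k=\Big\{\sum_{e\in\mathcal D,\ e\subset V_k}h^+(\xi_e)\ge\kappa\gamma_jL_ja^{r-2}\Big\}$$

has probability at least $\kappa b_j/\gamma_j$.

The events $\Omega_k$ are independent, and $t_j$ values of $k$ correspond to each $j$. Since $\sum_jt_jb_j/\gamma_j=\infty$, almost surely infinitely many of them occur. As $n_{2^{k+1}}\asymp L_ja^{r-2}$, on $\Omega_k$ we have $U_{2^{k+1}}(h^+)\gtrsim\gamma_j$, which tends to infinity. ∎

For $D(N)=N^d$ with $0<d<r-1$, Theorems 7 and 8 give the exact condition $E|h|\log^+|h|<\infty$. In this range, balanced incomplete $U$-statistics of order three or more require precisely the moment that Corollary 4 requires of general sparsely correlated data. For $D(N)=1+\log N$, and also for the nearly complete degree $D(N)=N^{r-1}/(1+\log N)$, the condition is $E|h|\log\log(e+|h|)<\infty$.

The hypothesis $\Lambda(x^2)\lesssim\Lambda(x)$ was used only to obtain (4·5). Without it we still have $t_j\to\infty$, so some integrable $X$ satisfies (4·5). Hence, for $r\ge3$ and any $D$ satisfying (4·3), a finite mean guarantees the strong law for all balanced designs of degree $D$ if and only if $D$ is bounded or $D(N)\asymp N^{r-1}$.
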